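# Tail thresholds for existence, uniqueness and consensus in kinetic variable-sample optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kinetic variable-sample method of Bonandin and Herty minimizes an expected cost through a Boltzmann-type equation with inverse temperature $\alpha$, in which each collision uses a fresh sample of size $M$. Its analysis presupposes a solution and requires an exponential moment of the noise. We determine how far this requirement can be relaxed, for independent samples and positive diffusion.

For costs bounded in the decision variable, let $e^U$ be the random bound on the ratio of two Gibbs weights. The law of $U$ guarantees consensus, for suitable drift and diffusion, if and only if $\mathbb P(U\ge u)=O(e^{-u})$. Data with more than two moments have local solutions if $\mathbb P(U\ge u)=O(ue^{-u})$. If instead $\mathbb P(U\ge u)/(ue^{-u})\to\infty$, we construct a smooth cost and a smooth datum with no solution of bounded first moment on any time interval.

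A threshold also occurs for the cost $|x-Y|^2/2$ with $Y$ Gaussian of covariance $s^2I$. The equation is uniquely solvable for all data of finite variance if and only if $\alpha s^2<M$. If $\alpha s^2>M$, then, whatever the drift and diffusion, no initial density reaches consensus and every Dirac mass is the initial value of infinitely many solutions.

**Keywords.** Stochastic optimization, consensus-based optimization, Boltzmann equation, ill-posedness, instantaneous blow-up.

## 1. Introduction

When a decision $x\in\mathbb R^d$ must be taken before its random cost $F(x,Y)$ is observed, it is natural to minimize the expected cost. This expectation is usually replaced by an average over independent copies of $Y$:
$$f(x)=\mathbb E F(x,Y),\qquad \hat f_M(x)=\frac1M\sum_{j=1}^M F(x,Y^{(j)}).\tag{1.1}$$
Variable-sample strategies [13] redraw these copies at every step of the optimization.

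Consensus-based optimization (CBO) [15, 8, 10] drives a swarm towards the mean of its positions weighted by $e^{-\alpha f}$, and its kinetic version [4] does so through collisions. Bonandin and Herty combined these methods with a fixed sample in [6] and with variable samples in [5]. The second method, LKBO-FVSe, is described by a Boltzmann-type equation with drift $\lambda$ and diffusion $\sigma$. Assuming that a solution exists and that $\underline F(y)\le F(x,y)\le\overline F(y)$, they prove consensus when
$$(\lambda^2+\kappa\sigma^2)\,C_\alpha<\lambda,\qquad C_\alpha=\mathbb E e^{U},\qquad U=\frac\alpha M\sum_{j=1}^M(\overline F-\underline F)(Y^{(j)}),\tag{1.2}$$
where $\kappa\in\{1,d\}$. Their stability and accuracy results rest on the same condition. It asks for an exponential moment of the noise, although (1.1) needs only a first moment.

Earlier work does not indicate that such a moment is necessary. For regular deterministic objectives, mean-field CBO is well posed for every $\alpha$ [8, 11, 1]. For $N$ particles, consensus has been proved with evaluation noise of finite variance [3, 2]. Those results require $\sigma\sqrt{\log N}$ to be small, so they do not pass to the many-particle limit. The experiments in [5] show no appreciable difference between uniform, exponential and normal noise. We know of no earlier existence or non-existence theorem for the variable-sample equation.

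We show that the exponential moment can be weakened only slightly, and that the equation itself fails shortly afterwards. For bounded costs, the relevant quantity is
$$\ell(u)=e^u\,\mathbb P(U\ge u),\qquad\text{so that}\qquad C_\alpha=1+\int_0^\infty\ell(u)\,du.\tag{1.3}$$
Theorems 2.3 and 2.5 give the following picture. Solutions are required to have locally bounded first moment.

| Behaviour of $\ell$ | Conclusion |
|---|---|
| bounded | Data of finite variance have global solutions, which reach consensus if $(\lambda^2+\kappa\sigma^2)/\lambda$ is small. |
| unbounded | For some cost, no initial density reaches consensus. |
| $\ell(u)=O(u)$ | Data with more than two moments have local solutions, and global ones if $\ell(u)=o(u)$. |
| $\ell(u)/u\to\infty$ | For some cost, a smooth density with all moments finite has no solution on any time interval. |
| $\int^\infty du/\ell(u)<\infty$ | For some cost, no initial density has a solution on any time interval. |

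The negative statements hold for all $\lambda,\sigma>0$. The costs satisfy the boundedness and smoothness assumptions of [5], and their mean $f$ can be prescribed.

A similar breakdown occurs without any special construction. Consider $|x-Y|^2/2$ plus a bounded Lipschitz perturbation, where $Y$ has independent coordinates and finite variance. Let $\gamma_*$ be the supremum of the $\gamma$ with $\mathbb Ee^{\gamma|Y|^2/2}<\infty$.

- If $\alpha<\gamma_*M$, solutions are unique, and Dirac masses are stable when $\lambda^2+\kappa\sigma^2<2\lambda$ (Theorem 3.2).
- If $\alpha>\gamma_*M$, no initial density reaches consensus. If the tail of $Y$ is also regular, a swarm in perfect consensus can leave it spontaneously (Theorem 3.3).

For Gaussian $Y$ with covariance $s^2I$ we also settle uniqueness at $\alpha=\gamma_*M$.

Informally, the mechanism is as follows. A region carrying a small mass $p$ captures the consensus point whenever the sample favours it by a factor of about $1/p$. Each capture sends a fixed fraction of the colliding particles into that region. Hence $\dot p\ge c\,p\,\ell(\log(1/p))-p$, and for heavy tails this inequality comes up from $p=0$ in finite time. The resulting non-existence resembles instantaneous gelation in coagulation equations [7].

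Section 2 sets up the model and treats bounded costs. Section 3 treats quadratic costs and returns to the three distributions tested in [5]. Section 4 states the limits of the analysis.

## 2. The kinetic model with bounded costs

### 2.1. From the collision rule to measure solutions

Throughout, $\alpha,\lambda,\sigma>0$ and $M,d\ge1$. The cost $F$ is measurable, and $F(\cdot,y)$ is continuous and bounded below for each $y$. We write $\mathcal P_q$ for the probability measures with finite $q$-th moment, $W_q$ for the Wasserstein distance, and $\langle x\rangle=1+|x|$.

The consensus point of $g\in\mathcal P_1$ is the random vector
$$Z_g=\frac{\int x\,\omega\,dg}{\int\omega\,dg},\qquad\omega=e^{-\alpha\hat f_M}.\tag{2.1}$$
A particle at $x$ that sees the consensus point $z$ jumps to
$$x'=x+\lambda(z-x)+\sigma D\xi,\qquad\xi\sim\mathcal N(0,I).\tag{2.2}$$
The exploration is isotropic, with $D=|z-x|I$ and $\kappa=d$, or anisotropic, with $D=\operatorname{diag}(z-x)$ and $\kappa=1$. All results hold in both cases. We set $\beta=\lambda^2+\kappa\sigma^2$ and note that
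$$|z_i-x_i|\le|D_{ii}|\le|z-x|.\tag{2.3}$$

Let $Q(g)$ be the law of $x'$ when $x\sim g$, $z=Z_g$ and $\xi$ are independent. With unit collision frequency, the equation of [5] reads $\partial_tg=Q(g)-g$. A *solution* is a narrowly continuous curve in $\mathcal P_1$, with locally bounded first moment, such that
$$g_t=e^{-(t-s)}g_s+\int_s^te^{-(t-\tau)}Q(g_\tau)\,d\tau\qquad(s\le t).\tag{2.4}$$
It has *finite energy* if its second moment is locally bounded. For a Borel set $H$, the function $g_t(H)$ is Lipschitz in $t$, with derivative $Q(g_t)(H)-g_t(H)$ almost everywhere. Every Dirac mass is a stationary solution.

We call a measure *spread* if none of its coordinate marginals is a Dirac mass. Every density is spread. The property persists in time because $g_t\ge e^{-(t-s)}g_s$.

Since $\omega$ is bounded, positive and continuous,
$$W_1(g^n,g)\to0\quad\Longrightarrow\quad Z_{g^n}\to Z_g\ \text{for every sample, and}\ Q(g^n)\to Q(g)\ \text{narrowly}.\tag{2.5}$$

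Let $m=\int x\,dg$ and $V=\frac12\int|x-m|^2dg$. If the energy and $\mathbb E|Z_{g_t}|^2$ are locally bounded, testing (2.4) with $x$ and $|x|^2$ gives, as in [5, Subsection 2.2],
$$\dot m=\lambda\,\mathbb E(Z_g-m),\qquad\dot V=-(2\lambda-\beta)V+\tfrac\beta2\,\mathbb E|Z_g-m|^2.\tag{2.6}$$
A solution *reaches consensus* if $V(t)\to0$ and $m(t)$ converges. This implies convergence to a Dirac mass in $W_1$.

We obtain solutions by letting the order of a moment decrease in time, a device borrowed from abstract Cauchy–Kovalevskaya theorems [14].

**Proposition 2.1.** *Let $q_0\ge2$ and $g_0\in\mathcal P_{q_0}$. Suppose that, for some $A,\epsilon\ge0$,*
$$\mathbb E\langle Z_g\rangle^q\le\int\langle x\rangle^q\big(A+\epsilon\log\langle x\rangle\big)\,dg\qquad\text{for all }g\in\mathcal P_2,\ q\in[2,q_0].\tag{2.7}$$
*Put $C_1=2^{q_0}\mathbb E(1+\lambda+\sigma|\xi|)^{q_0}$ and $q(t)=q_0-4C_1\epsilon t$. If $q(T)\ge2$, there is a solution on $[0,T]$ with*
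$$\int\langle x\rangle^{q(t)}dg_t\le\Phi(t):=2e^{4C_1(1+A)t}\int\langle x\rangle^{q_0}dg_0.$$

*Proof.* We have $\langle x'\rangle\le(1+\lambda+\sigma|\xi|)(\langle x\rangle+\langle z\rangle)$. Hence (2.7) gives
$$\int\langle x\rangle^q\,dQ(g)\le C_1\int\langle x\rangle^q\big(1+A+\epsilon\log\langle x\rangle\big)\,dg.$$
For a curve $h$ of probability measures, set
$$\mathcal M_h(t)=\int\langle x\rangle^{q(t)}dh_t+4C_1\epsilon\int_0^t\!\!\int\langle x\rangle^{q(s)}\log\langle x\rangle\,dh_s\,ds.$$
Let $\mathcal K$ consist of the curves with $\mathcal M_h\le\Phi$ on $[0,T]$ and $|h_t(H)-h_s(H)|\le|t-s|$ for all Borel sets $H$. This set is convex and contains the constant curve $\delta_0$. Its members have uniformly bounded second moments. By the Arzelà–Ascoli theorem and Fatou's lemma, it is compact for the distance $\sup_tW_1$, which is induced by a norm.

For $h\in\mathcal K$, let $g=\mathcal Th$ solve $\partial_tg=Q(h)-g$ with datum $g_0$. It satisfies the required Lipschitz bound. Test the equation with $\langle x\rangle^{q(t)}\mathbf 1_{|x|\le n}$, drop the loss term and let $n\to\infty$. This gives
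$$\mathcal M_g(t)\le\tfrac12\Phi(0)+C_1(1+A)\int_0^t\Phi(s)\,ds+\tfrac14\mathcal M_h(t)\le\Phi(t).$$
So $\mathcal T$ maps $\mathcal K$ into itself. It is continuous by (2.5) and the compactness of $\mathcal K$, and Schauder's theorem provides a fixed point. ∎

### 2.2. Evolution of the moments under a tail condition

We use the boundedness hypothesis of [5, Assumption 2.3].

**Assumption 2.2.** There are measurable real functions $\underline F,\overline F$ with $\underline F(y)\le F(x,y)\le\overline F(y)$ for all $x,y$.

Define $U$ and $\ell$ by (1.2) and (1.3). Markov's inequality gives $\sup\ell\le C_\alpha$, but $\ell$ can be bounded while $C_\alpha=\infty$.

**Theorem 2.3.** *Let Assumption 2.2 hold.*

*(i) If $K=\sup\ell<\infty$, every $g_0\in\mathcal P_2$ has a global solution of finite energy. If also $\mu:=2\lambda-(1+4K)\beta>0$, every such solution satisfies $V(t)\le V(0)e^{-\mu t}$ and reaches consensus.*

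*(ii) Let $g_0\in\mathcal P_{q_0}$ with $q_0>2$. If $\ell(u)=O(u)$ as $u\to\infty$, there is a solution of finite energy on some interval $[0,T]$ with $T>0$. If $\ell(u)=o(u)$, there is a global one.*

The following lemma takes the place of [5, Lemma 2.5].

**Lemma 2.4.** *Suppose that $\ell(u)\le A+\epsilon u$ for all $u\ge0$, with $A,\epsilon\ge0$. Let $q\ge2$, let $\phi\ge0$ be convex, and let $\phi^*$ be its decreasing rearrangement on $(0,1)$ with respect to $g\in\mathcal P_1$. Then*
$$\mathbb E\,\phi(Z_g)^q\le4\int_0^1\phi^*(p)^q\,\varrho(p)\,dp,\qquad\varrho(p)=A+\epsilon\log\frac1p.$$

*Proof of Lemma 2.4.* The probability measure $G=\omega g/\int\omega\,dg$ satisfies $G\le e^Ug$. By Jensen's inequality,
$$\phi(Z_g)\le\int_0^\infty\min\{1,e^Ug(\phi>v)\}\,dv=\phi^{**}(e^{-U}),\qquad\phi^{**}(p):=\frac1p\int_0^p\phi^*.$$
Moreover, $\mathbb P(e^{-U}\le p)=p\,\ell(\log\frac1p)\le\int_0^p\varrho$. Since $\phi^{**}$ is nonincreasing, the layer-cake formula gives
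$$\mathbb E\,\phi(Z_g)^q\le\int_0^1(\phi^{**})^q\varrho.$$
Hardy's inequality [12] states that $\int_0^a(\phi^{**})^q\le(\frac q{q-1})^q\int_0^a(\phi^*)^q$ for every $a\in(0,1]$. The constant is at most $4$. The nonincreasing weight $\varrho$ is a superposition of indicators of intervals $(0,a)$, so the claim follows. ∎

*Proof of Theorem 2.3.* For $\psi\ge1$ and $p\in(0,1)$ we have
$$\psi\log\tfrac1p\le2\psi\log\psi+p^{-1/2}\log\tfrac1p,$$
as one sees by comparing $\psi$ with $p^{-1/2}$. The last term has integral $4$. Thus, if $\ell(u)\le A+\epsilon u$, Lemma 2.4 with $\phi=\langle\cdot\rangle$ yields
$$\mathbb E\langle Z_g\rangle^q\le4\int\langle x\rangle^q\big(A+4\epsilon+2q\epsilon\log\langle x\rangle\big)\,dg.$$

Proposition 2.1 now gives local existence in (ii). If $\ell(u)=o(u)$, we may take $\epsilon$ arbitrarily small. We then solve successively on the intervals $[n,n+1]$, $n\ge0$, losing at most $2^{-n-1}(q_0-2)$ in the order of the moment on each.

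In (i) we take $\epsilon=0$ and $q_0=2$, and no moment is lost. Lemma 2.4 with $\phi=|\cdot-m|$ gives $\mathbb E|Z_g-m|^2\le8KV$. By (2.6), $\dot V\le-\mu V$ and $|\dot m|\le\lambda\sqrt{8KV}$, which proves consensus. ∎

### 2.3. Loss of consensus and loss of solutions

Let $f$ be any bounded $C^2$ function with bounded first and second derivatives, and let $\Delta\ge0$ be any integrable random variable. Let $S$ be a uniform sign and let $\mathbb P(J=k)=2^{-k}$ for $k\ge1$, with $\Delta,S,J$ independent. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a sequence $a_k\ge k$, define
$$F(x,Y)=f(x)-S\,\Delta\,\chi(x_1/a_J),\qquad Y=(\Delta,S,J).\tag{2.8}$$

This cost has mean $f$. It satisfies Assumption 2.2 with $\overline F-\underline F=\Delta+\operatorname{osc}f$, where $\operatorname{osc}f=\sup f-\inf f$. Its first two derivatives are bounded by the integrable variable $C(1+\Delta)$, so [5, Assumption 2.9] holds too.

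The function $\ell$ does not depend on $(a_k)$. Taking $f$ constant realizes every integrable law of $\overline F-\underline F$. Any other $f$ shifts $U$ by a constant, which affects none of the conditions below.

**Theorem 2.5.** *For the cost (2.8), the following hold.*

*(i) If $\ell$ is unbounded, then for every $(a_k)$, no solution with spread datum converges in $W_1$ to a Dirac mass.*

*(ii) If $\ell(u)/u\to\infty$, there are a sequence $(a_k)$ and a smooth positive density $g_0$, with all moments finite, for which no solution exists on any interval $[0,T]$ with $T>0$.*

*(iii) If $\int^\infty du/\ell(u)<\infty$, there is a sequence $(a_k)$ for which no spread datum has a solution on any such interval.*

*The choices in (ii) and (iii) work for all $\lambda,\sigma>0$ simultaneously.*

When $\ell$ is unbounded but $o(u)$, Theorem 2.3 provides global solutions to which (i) applies. All three parts follow from one differential inequality.

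**Lemma 2.6.** *Let $g$ be a solution for (2.8) with spread datum and first moments at most $R$. For $k\ge4R$, put*
$$H_k=\{x_1\ge2a_k\},\qquad c_f=1+2\alpha\operatorname{osc}f,\qquad u_k(t)=c_f-\log g_t(H_k).$$
*Then $u_k$ is finite and locally Lipschitz for $t>0$, and*
$$u_k\ge\log(a_k/k),\qquad\dot u_k\le1-c\,2^{-Mk}\,\ell(u_k)\quad\text{a.e.},\tag{2.9}$$
*where $c=2^{-M-1}e^{-c_f}\,\mathbb P(\xi_1\ge5/\sigma)$.*

*Proof of Lemma 2.6.* Since $g_t$ is spread and $x$ is independent of $z$, we have $x_1\ne z_1$ with positive probability. In that case $x_1'$ is a nondegenerate Gaussian variable. So $g_t(H_k)>0$ for $t>0$. The lower bound on $u_k$ follows from $g_t(H_k)\le R/(2a_k)$.

Consider the event that all $M$ samples have $S=1$ and $J=k$, and that $U\ge u_k(t)$. Its probability is
$$2^{-M(k+1)}\,\mathbb P(U\ge u_k)=2^{-M(k+1)}e^{-c_f}\,\ell(u_k)\,g_t(H_k).$$
On this event, multiply $\omega$ by $e^{\alpha\inf f}$, which does not change $Z=Z_{g_t}$. Then $\omega\le1$ on $\{x_1\le a_k\}$, while on $H_k$
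$$\omega\ge e^{U-2\alpha\operatorname{osc}f}\ge e/g_t(H_k).$$
Therefore
$$\int(x_1-a_k)\,\omega\,dg_t\ge e\,a_k-(a_k+R)\ge0,$$
that is, $Z_1\ge a_k$.

At least half of the mass lies in $\{|x|\le2R\}$, and $2R\le a_k/2$. For such $x$ we have $D_{11}\ge Z_1-x_1\ge a_k/2$. If $\xi_1\ge5/\sigma$, then $x_1'\ge-a_k/2+5a_k/2=2a_k$. Hence
$$Q(g_t)(H_k)\ge c\,2^{-Mk}\,\ell(u_k)\,g_t(H_k).$$
Since $\dot u_k=1-Q(g_t)(H_k)/g_t(H_k)$, this proves (2.9). ∎

*Proof of Theorem 2.5.* Because $e^{-u}\ell(u)$ is nonincreasing, $\ell(u+v)\le e\,\ell(u)$ for $0\le v\le1$.

(i) Suppose that $g_t\to\delta_{\tilde x}$ in $W_1$. Then the first moments are bounded by some $R$, and $|\tilde x|\le R$. For $k\ge4R$ the closed set $H_k$ misses $\tilde x$, so $u_k(t)\to\infty$.

Choose $u^*>u_k(1)$ with $c\,2^{-Mk}\ell(u^*)>e$. By (2.9), $\dot u_k<0$ at almost every time at which $u_k\in[u^*-1,u^*]$. Thus $u_k(t)\le u^*$ for all $t\ge1$, a contradiction.

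(ii) Choose $\rho_k\ge k$ such that $\ell(u)\ge e^{k^2}u$ for $u\ge\rho_k$. Set
$$a_k=ke^{\rho_k},\qquad g_0\ \propto\ \sum_{k\ge1}e^{-k\rho_k}\,\mathcal N(2a_ke_1,I).$$
This is a smooth positive density with all moments finite, and $g_0(H_k)\ge\frac12e^{-k\rho_k}$.

Suppose that a solution exists on $[0,T]$. For large $k$, (2.9) gives $u_k\ge\rho_k$ and then $\dot u_k\le-\frac c22^{-Mk}e^{k^2}u_k$. Hence
$$\rho_k\le u_k(T)\le(c_f+\log2+k\rho_k)\exp\!\big(-\tfrac c2\,2^{-Mk}e^{k^2}T\big).$$
This is false for large $k$.

(iii) We have $\int_u^{u+1}dv/\ell(v)\ge1/(e\,\ell(u))$, so $\ell(u)\to\infty$. Choose $\rho_k\ge k$ such that
$$\ell\ge e^{k^2}\ \text{on }[\rho_k,\infty),\qquad\int_{\rho_k}^\infty\frac{du}{\ell(u)}\le e^{-k^2},\tag{2.10}$$
and set $a_k=ke^{\rho_k}$.

Suppose that a spread datum has a solution on $[0,T]$. For large $k$, (2.9) gives $u_k\ge\rho_k$ and $\dot u_k\le-\frac c22^{-Mk}\ell(u_k)$. Integrating over $[T/2,T]$, we obtain
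$$\frac{cT}4\,2^{-Mk}\le\int_{u_k(T)}^{u_k(T/2)}\frac{du}{\ell(u)}\le e^{-k^2}.$$
This too is false for large $k$. ∎

**Corollary 2.7.** *(i) Fix $a\ge0$, and consider the costs satisfying Assumption 2.2 for which $(\overline F-\underline F)(Y)-a$ is exponential with mean one.*

- *All of them have local solutions for all data with more than two moments if and only if $\alpha<M$ or $\alpha=M\le2$.*
- *Some choice of $\lambda,\sigma>0$ gives consensus for all of them, from all data in $\mathcal P_2$, if and only if $\alpha<M$ or $\alpha=M=1$.*

*(ii) If $\Delta$ is log-normal, there is a single cost (2.8) for which no spread datum has a solution, whatever $\alpha,M,\lambda,\sigma$.*

*Proof.* In (i), $U$ has a shifted gamma law and $\ell(u)\asymp u^{M-1}e^{(1-M/\alpha)u}$. Apply Theorems 2.3 and 2.5, with $\operatorname{osc}f=a$.

In (ii), $\ell(u)\ge e^u\,\mathbb P(\Delta\ge Mu/\alpha)\ge e^{u/2}$ for large $u$. Choose $\rho_k$ so that (2.10) holds for $\alpha=1/k$ and all $M\le k$. Since $\ell$ is nondecreasing in $\alpha$, every pair $(\alpha,M)$ satisfies (2.10) for all large $k$. The proof of Theorem 2.5(iii) needs no more. ∎

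## 3. A quadratic cost with a random shift

The cost (2.8) has wells at arbitrarily remote places. We now turn to a standard family, in which the threshold can be identified for each individual cost.

**Assumption 3.1.** The cost is $F(x,y)=\frac12|x-y|^2+b(x,y)$, where $b$ is measurable, bounded, and Lipschitz in $x$ uniformly in $y$. The vector $Y\in\mathbb R^d$ has independent coordinates, and $\mathbb E|Y|^2<\infty$.

Up to a constant factor, this includes the Rastrigin function with a random shift. We set
$$\gamma_*=\sup\{\gamma\ge0:\mathbb Ee^{\gamma|Y|^2/2}<\infty\}\in[0,\infty].$$

Let $\bar Y$ and $\hat b(x)$ be the sample averages of $Y$ and $b(x,Y)$. After removing a factor independent of $x$, we may take
$$\omega(x)=\exp\!\big(-\tfrac\alpha2|x-\bar Y|^2-\alpha\hat b(x)\big),\qquad N_g=\int\omega\,dg.$$
The relative entropy of $G=\omega g/N_g$ with respect to $g$ is nonnegative, so $-\int\log\omega\,dG\le-\log N_g$. Together with Jensen's inequality, this gives
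$$|Z_g-\bar Y|^2\le4\|b\|_\infty-\frac2\alpha\log\int e^{-\alpha|x-\bar Y|^2/2}\,dg.\tag{3.1}$$

### 3.1. Uniqueness and stability below the threshold

**Theorem 3.2.** *Under Assumption 3.1, every $g_0\in\mathcal P_2$ has a global solution of finite energy. If $\alpha<\gamma_*M$, the following also hold.*

*(i) The solution is unique.*

*(ii) Let $0<\mu<2\lambda-\beta$ and $x_0\in\mathbb R^d$. If $W_2(g_0,\delta_{x_0})$ is small enough, the solution reaches consensus, with $V(t)\le V(0)e^{-\mu t}$ and $|m(t)-m(0)|\le2\lambda\sqrt{V(0)}/\mu$.*

By (2.6), the condition $\beta<2\lambda$ in (ii) is necessary.

*Proof.* Applying Jensen's inequality in (3.1) gives $|Z_g-\bar Y|^2\le4\|b\|_\infty+\int|x-\bar Y|^2dg$. So (2.7) holds with $q_0=2$ and $\epsilon=0$, and global solutions exist.

Now let $\alpha<\gamma_*M$, and let $g,h$ have first moments at most $R$. Each gives mass at least $1/2$ to $\{|x|\le2R\}$. Hence, using (3.1),
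$$N_g^{-1}\le Ce^{\alpha(|\bar Y|+2R)^2/2},\qquad|Z_h-\bar Y|\le|\bar Y|+C_R.$$
The functions $\omega$ and $(x-\bar Y)\omega$ are bounded and Lipschitz, uniformly in the sample. As in the deterministic stability estimates of [8, 11], we write
$$Z_g-Z_h=N_g^{-1}\int(x-Z_h)\,\omega\,d(g-h).$$
For a large enough constant $C_R'$, this yields
$$|Z_g-Z_h|\le\Theta\,W_1(g,h),\qquad\Theta=C_R'(1+|\bar Y|)\,e^{\alpha(|\bar Y|+2R)^2/2}.$$

Choose $\gamma\in(\alpha/M,\gamma_*)$. Since $M|\bar Y|^2\le\sum_j|Y^{(j)}|^2$, we have $\mathbb Ee^{\gamma M|\bar Y|^2/2}<\infty$, and so $\mathbb E\Theta<\infty$. Couple two collisions through the same sample, the same $\xi$ and an optimal coupling of $g$ and $h$. This gives
$$W_1(Q(g),Q(h))\le C(1+\mathbb E\Theta)\,W_1(g,h).$$
Part (i) follows from (2.4) and Grönwall's inequality.

For (ii), after enlarging $C_R'$ we have the two bounds
$$|Z_g-m|^2\le\int|x-m|^2dG\le\Theta V,$$
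$$|Z_g-m|=N_g^{-1}\Big|\int(x-m)\big(\omega(x)-\omega(m)\big)\,dg\Big|\le\Theta V.$$
Thus $\mathbb E|Z_g-m|^2\le V\,\mathbb E\min\{\Theta,\Theta^2V\}$. By dominated convergence, this is $o(V)$ as $V\to0$.

Take $R=|x_0|+2$. As long as $|m-x_0|\le1$ and $V$ is small, (2.6) gives $\dot V\le-\mu V$ and $|\dot m|\le\lambda\sqrt V$. These imply the stated bounds. The bounds in turn keep the solution in that region when $W_2(g_0,\delta_{x_0})$ is small. ∎

### 3.2. Spontaneous loss of consensus above the threshold

We say that $Y$ has a *regular tail* if $\gamma_*<\infty$ and, for some coordinate $i$ and some sign,
$$\log\mathbb P(r\le\pm Y_i\le r+1)=-\tfrac12\gamma_*r^2+o(r^2)\qquad(r\to\infty).$$
Normal, exponential and log-normal coordinates have this property.

**Theorem 3.3.** *Let Assumption 3.1 hold, let $\alpha>\gamma_*M$, and let $\lambda,\sigma>0$ and $x_0\in\mathbb R^d$ be arbitrary.*

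*(i) No solution with spread datum converges to $\delta_{x_0}$ in $W_1$.*

*If $Y$ has a regular tail, then moreover:*

*(ii) For every $T>0$ there is $\varepsilon>0$, independent of the datum, such that every solution with spread datum satisfies $W_1(g_t,\delta_{x_0})\ge\varepsilon$ for all $t\ge T$ in its domain.*

*(iii) There are infinitely many global solutions of finite energy with datum $\delta_{x_0}$.*

The proof follows a front that arrives from infinity in finite time. A tiny mass at distance $r$ attracts the consensus point for rare samples, and the resulting collisions place a larger mass slightly closer to $x_0$.

The model and the hypotheses are invariant under translations and signed permutations of the coordinates. We therefore take $x_0=0$ and work along the first axis. Fix $w\in(0,1]$ and $L,c_0>0$, to be chosen later, and define
$$B=[-w/2,w/2]^d,\qquad B_r=re_1+[-w,w]^d,$$
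$$u(r)=\tfrac\alpha2(r-4w)^2,\qquad A_r=\{\bar Y_1\ge r,\ |\bar Y-re_1|\le L\}.$$
We call $r$ *active* if $\mathbb P(A_r)\ge e^{-u(r)+c_0r}$. We call $g$ *concentrated* if $g(B)\ge\frac12$ and $\mathbb P(Z_g\in B)\ge\frac12$. By (2.5), there is $\varepsilon_0>0$ such that $g$ is concentrated whenever $W_1(g,\delta_0)\le\varepsilon_0$.

In the next two lemmas, constants do not depend on $r$ or on the solution.

**Lemma 3.4.** *Let $r,\Lambda\ge1$ and $\rho\in\mathbb R$. Suppose that $x$ or $z$ lies in $B$, that $|x-z|\le4r$, and that $|\rho-x_1|\le\Lambda|z_1-x_1|$. Then the collision (2.2) satisfies*
$$\mathbb P(x'\in B_\rho)\ge c\,r^{-d}e^{-C\Lambda^2},$$
*where $c,C>0$ depend only on $d,w,\lambda,\sigma$.*

*Proof of Lemma 3.4.* Put $v_1=\rho$. For $i\ge2$, let $v_i$ be the $i$-th coordinate of whichever of $x,z$ lies in $B$. Then $|v_i-x_i|\le\Lambda|D_{ii}|$ for all $i$, by (2.3). Also, $x'\in B_\rho$ as soon as $|x_i'-v_i|\le w/2$ for all $i$, and these $d$ events are independent.

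If $D_{ii}=0$, then $x_i'=x_i=v_i$. Otherwise $\xi_i$ must lie in an interval of length at least $w/(4\sigma r)$, whose centre has modulus at most $(\Lambda+\lambda)/\sigma$. This has probability at least $c\,r^{-1}e^{-C\Lambda^2}$. ∎

**Lemma 3.5.** *Put $\zeta=\min\{1,c_0/(2\alpha)\}$. There is $r_0\ge2$ with the following property. Let $r\ge r_0$, $h=r^{-2}$ and $r'\in[r-\zeta,r]$, and let $g$ be a solution that is concentrated throughout the time interval concerned. Then:*

*(a) $g_{s+3h}(B_{r'})\ge e^{-Cr^{2/3}}g_s(B_{2w})$.*

*(b) If $r$ is active and $g_s(B_r)\ge e^{1-u(r)}$, then $g_{s+4h}(B_{r'})\ge e^{1-u(r')}$.*

*Proof of Lemma 3.5.* (a) Suppose that, during $[s,s+h]$, a collision sends each point of a set $H$ into $H'$ with probability at least $\pi$. Then (2.4) gives
$$g_{s+h}(H')\ge he^{-h}\pi\,g_s(H).$$
We apply this along the chain
$$B_{2w}\to B_{r^{1/3}}\to B_{r^{2/3}}\to B_{r'}.$$
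With probability at least $1/2$, the consensus point $z$ lies in $B$. For large $r$, the difference $x_1-z_1$ is then at least $w/2$, $r^{1/3}/2$ and $r^{2/3}/2$ in the three steps. So Lemma 3.4 applies to each step with $\Lambda=2r^{1/3}/w$. The powers of $r$ are absorbed in $e^{-Cr^{2/3}}$.

(b) For $t\in[s,s+h]$ we have $g_t(B_r)\ge e^{-u(r)}$. On $A_r$, every point of $B_r$ is within $L+\sqrt d$ of $\bar Y$. For large $r$, (3.1) therefore gives
$$|Z_{g_t}-\bar Y|^2\le4\|b\|_\infty+(L+\sqrt d)^2+(r-4w)^2\le(r-3w)^2.$$
Hence $z=Z_{g_t}$ satisfies $z_1\ge3w$ and $|z|\le2r+L$ on $A_r$. Lemma 3.4 applies to each $x\in B$ with $\rho=2w$ and $\Lambda=1$. Since $g_t(B)\ge1/2$, (2.4) yields
$$g_{s+h}(B_{2w})\ge c\,h\,r^{-d}\,\mathbb P(A_r).$$
By (a) and the activity of $r$,
$$g_{s+4h}(B_{r'})\ge\exp\!\big(-u(r)+c_0r-Cr^{2/3}\big).$$
Finally, $u(r)-u(r')\le\alpha r\zeta\le c_0r/2$. This proves (b) for large $r$. ∎

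*Proof of Theorem 3.3.*

*Step 1: active radii.* Choose $\gamma_*<\gamma'<\gamma<\alpha/M$. By independence, $\mathbb Ee^{\gamma'Y_i^2/2}=\infty$ for some $i$. After a signed permutation of the coordinates, it follows that
$$\mathbb P(r\le Y_1\le r+1)\ge e^{-\gamma r^2/2}$$
for infinitely many integers $r>0$. If the tail is regular, we can arrange that this holds for all large real $r$.

Fix $L_0$ such that the other coordinates are bounded by $L_0$ with positive probability, and put $L=1+\sqrt d\,L_0$. Imposing these conditions on all $M$ samples gives $\mathbb P(A_r)\ge c\,e^{-\gamma Mr^2/2}$. Take $w=c_0=1$. Since $\gamma M<\alpha$, there are arbitrarily large active radii. For a regular tail, all large radii are active.

*Step 2: starting the front.* Let $g_0$ be spread, and suppose that the solution is concentrated on $[0,2s]$, where $s>0$. For every $z\in B$ we have $g_t(\{x_1\ne z_1\})>0$. By Lemma 3.4, each such $x$ can be sent to $B_{2w}$ with positive probability. Hence $g_s(B_{2w})>0$. Since $u$ grows quadratically, Lemma 3.5(a) gives
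$$g_{s+3r^{-2}}(B_r)\ge e^{1-u(r)}\tag{3.2}$$
for all sufficiently large $r$. How large may depend on the solution.

*Step 3: proof of (i).* Suppose that $g_t\to\delta_0$. After a time shift, the solution is concentrated for all $t\ge0$. Fix an active $r\ge r_0$ satisfying (3.2), and apply Lemma 3.5(b) repeatedly with $r'=r$. Then $g_t(B_r)\ge e^{1-u(r)}$ at arbitrarily large times, a contradiction.

*Step 4: proof of (ii).* We may assume that $T\le1$ and, by a time shift, that $t=T$. Choose $r_1\ge r_0$ such that all $r\ge r_1$ are active and
$$\sum_{n\ge0}(r_1+n\zeta)^{-2}\le T/16.$$
This choice does not depend on the solution.

Suppose that $W_1(g_T,\delta_0)\le\varepsilon_0/e$. Since $g_t\le e\,g_T$ for $t\le T$, the solution is concentrated on $[0,T]$. Use (3.2) with $s=T/2$ and $r=r_1+n\zeta$, for $n$ large. Then apply Lemma 3.5(b) $n$ times, lowering $r$ by $\zeta$ each time. We reach
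$$g_t(B_{r_1})\ge e^{1-u(r_1)}$$
at a time $t\le T/2+3T/16+4T/16<T$. Thus $g_T(B_{r_1})\ge e^{-u(r_1)}$. The cube $B_{r_1}$ is at distance at least $1$ from the origin, so (ii) holds with
$$\varepsilon=\min\{\varepsilon_0/e,\ e^{-u(r_1)}\}.$$

*Step 5: proof of (iii).* Let $g^n$ be a global solution with datum $\mathcal N(0,I/n)$, built from Proposition 2.1. On bounded intervals, these curves have uniformly bounded energy and are uniformly Lipschitz in total variation. A subsequence therefore converges locally uniformly in $W_1$. By (2.5), the limit $g$ is a solution of finite energy with datum $\delta_0$. By (ii), $g_t\ne\delta_0$ for every $t>0$. The delayed curves $t\mapsto g_{(t-\tau)_+}$, $\tau\ge0$, are distinct solutions with the same datum. ∎

### 3.3. Uniform, exponential and normal noise

When used as shifts, the three distributions tested in [5] fall into three different regimes.

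- Uniform coordinates give $\gamma_*=\infty$, so Theorem 3.2 applies in full for all $\alpha,M$.
- Exponential coordinates give $\gamma_*=0$, so Theorem 3.3 applies in full for all $\alpha,M$.
- Normal coordinates give a finite threshold, and the endpoint can be decided.

**Corollary 3.6.** *Let Assumption 3.1 hold with $Y$ Gaussian of covariance $s^2I$, $s>0$, and let $\lambda,\sigma>0$. Every $g_0\in\mathcal P_2$ has a unique solution if and only if*
$$\alpha s^2<M.$$
*All conclusions of Theorem 3.3 hold at every $x_0$ if $\alpha s^2>M$, and at every $x_0\ne\mathbb EY$ if $\alpha s^2=M$.*

*Proof.* The tail is regular and $\gamma_*=s^{-2}$, so only the case $\alpha s^2=M$ remains. We may assume that $x_0=0$ and $\theta:=\mathbb EY_1>0$. The covariance of $\bar Y$ is $I/\alpha$.

Take $w=\min\{1,\theta/10\}$ and $L=\sqrt d$. The event $A_r$ occurs if $r\le\bar Y_1\le r+w$ and $|\bar Y_i|\le1$ for $i\ge2$. For large $r$, this gives
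$$\mathbb P(A_r)\ge c\,e^{-\alpha(r-9w)^2/2}\ge e^{-u(r)+4\alpha wr}.$$
So all large radii are active, with $c_0=4\alpha w$. Steps 2–5 above apply unchanged. ∎

**Remark 3.7.** The exception at $x_0=\mathbb EY$ cannot be removed. Let $b=0$, $\mathbb EY=0$ and $\alpha s^2=M$. The weight $\omega$ is then proportional to the likelihood of the sample, so $\mathbb E[\omega(x)/\omega(0)]=1$. This is the equality case of the central condition of statistical learning [9].

If $m=0$, Jensen's inequality gives $N_g\ge\omega(0)e^{-\alpha V}$, and hence $\mathbb E|Z_g|^2\le2Ve^{\alpha V}$. Restricting the proof of Proposition 2.1 to even measures produces even solutions from even data. By (2.6), these converge to $\delta_0$ if $\beta<\lambda$ and $V(0)$ is small. For this cost at the critical temperature, a spread datum can therefore reach consensus at the exact minimizer and nowhere else.

**Remark 3.8.** In the benchmark of [5], the noise multiplies the two terms of the Rastrigin function instead of shifting it. With normal noise, the sampled coefficient of $|x|^2$ takes arbitrarily negative values, and the cost is no longer bounded below. Then (2.1) is defined almost surely only if $\int e^{c|x|^2}dg<\infty$ for every $c$.

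For a spread datum and $t>0$, however, (2.4) shows that the first marginal of $g_t$ dominates a nonzero mixture of nondegenerate Gaussians. The integral therefore diverges for some $c$. So the kinetic equation has no solution from spread data in that test case, although the particle algorithm is well defined.

## 4. Conclusion

For bounded costs, the hypothesis $\mathbb Ee^U<\infty$ of [5] can be weakened to $\mathbb P(U\ge u)=O(e^{-u})$, and no further, if consensus is to be guaranteed from the law of $U$. Local existence, for data with more than two moments, tolerates one more factor of $u$.

For quadratic costs with Gaussian shifts, consensus from an initial density requires $M\ge\alpha s^2$, however well prepared that density is. An accuracy bound containing $(\log2)/\alpha$, such as [5, Corollary 2.10], can therefore never certify an error below $s^2(\log2)/M$ for these costs. None of the thresholds depends on $\lambda$ or $\sigma$.

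Our results concern the Boltzmann model. They make no claim about a finite swarm or the Fokker–Planck limit, and the constant $\varepsilon$ in Theorem 3.3 may be very small. For bounded costs, we have not addressed uniqueness, global existence when $\ell(u)\asymp u$, or existence when $\ell(u)/u$ is unbounded without tending to infinity.
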